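\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{\bf A Characterization of Conformable Loss Functions for Any Number of Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper extends the characterization of conformable (consistent) binary margin-based losses in Buzas (2023) to any number $K$ of classes. The losses considered have the standard form $\gamma\{\sum_{j\ne y}\phi(f_y-f_j)\}$, and $\phi$ is not assumed to be differentiable, convex or strictly monotone. It is shown that for $K\ge4$ there are exactly two families of conformable losses: sums of conformable binary losses, and a one-parameter power family containing the multinomial likelihood loss. For $K=3$ there are exactly two further one-parameter families. The same list describes all such losses with continuously differentiable $\phi$ that give unbiased estimating equations for multinomial logistic regression. It is also shown that, with three or more classes, a smooth, strictly decreasing pairwise loss is determined by its link unless that link is multinomial logistic or constant.
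\end{abstract}

\section{Introduction}

Margin-based loss functions are used both to classify observations and to estimate class probabilities. For two classes, Buzas (2023) calls a loss conformable to a distribution function $G$ when $G$ maps the population minimizer of the risk to the class probability. His Theorem 1 states that the differentiable, non-increasing losses conformable to a symmetric $G$ are those with derivative $-\{(1-G)/G\}^{1/2}g$, where $g\ge0$ is an even weight function.

This paper solves the same problem for $K$ classes. The losses are the Gamma-Phi losses $\gamma\{\sum_{j\ne y}\phi(f_y-f_j)\}$, which reduce to ordinary margin-based losses when $K=2$. The answer, given in Theorem \ref{main}, has a different form for $K=2$, $K=3$ and $K\ge4$. With four or more classes, one may choose either an arbitrary weight with affine $\gamma$, or an exponential (or linear) $\phi$ with one particular $\gamma$. Nothing else is conformable. With three classes there are two exceptional families, one built from logistic loss and the other from the angles of a triangle. Theorem \ref{otherlinks} treats pairwise losses under arbitrary multiclass links. It shows that the free weight function of the binary theory survives only for the logistic model.

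The binary problem is well understood. Related characterizations are in Reid and Williamson (2010) and Masnadi-Shirazi and Vasconcelos (2015), and representations without derivatives are in Schervish (1989) and Pruss (2026). For $K$ classes, proper scoring rules are supergradients of concave functions (Savage, 1971; Gneiting and Raftery, 2007), and their composition with links is studied in Williamson et al.\ (2016). That representation does not say which concave functions give a loss of Gamma-Phi form.

Gamma-Phi losses were developed for boosting by Beijbom et al.\ (2014) and Saberian and Vasconcelos (2019). The latter study probability estimation through a link that depends on the loss, and Wang and Scott (2023) give sufficient conditions for Bayes consistency. The closest multiclass work is Tan and Zhang (2022). They construct two classes of proper losses, termed pairwise and simultaneous, which under the logistic link give the first two families below. The contribution here is the converse, together with the exceptional families that make the converse fail for three classes. Neither the converse nor these families appear to have been given before.

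\section{Notation and review of multiclass margin-based loss}

Let $y\in\{1,\dots,K\}$ be a class label, $x$ a feature vector, and $f=f(x)\in\R^K$ a vector of scores. The margins of an observation are $f_y-f_j$, $j\ne y$. The loss associated with a pair $(\gamma,\phi)$ is
\[
\ell_y(f)=\gamma(S_y),\qquad S_y=S_y(f)=\sum_{j\ne y}\phi(f_y-f_j).
\]
Throughout, $\phi:\R\to\R$ is continuous, non-increasing and non-constant, with range $J$. The function $\gamma$ is defined on the range $I=(K-1)J$ of $S_y$ and has a continuous, positive derivative, as in Wang and Scott (2023). When $K=2$ the loss is $\gamma\circ\phi$ evaluated at the usual margin.

\begin{example}
The choice $\gamma(s)=s$ gives the pairwise losses of Zhang (2004), including multiclass exponential and hinge loss. With $\phi(v)=e^{-v}$, the choice $\gamma(s)=\log(1+s)$ gives multinomial likelihood loss, and $\gamma(s)=\{s/(1+s)\}^2$ gives multiclass Savage loss.
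\end{example}

With $p_i=\Pr(y=i\mid x)$, the conditional risk is $R(f;p)=\sum_ip_i\ell_i(f)$. Let $G$ be a continuous distribution function with $0<G<1$ and $G(-v)=1-G(v)$. It need not be invertible. Write $q=G/(1-G)$ for the odds and $F(v)=(1+e^{-v})^{-1}$ for the logistic distribution function.

\begin{definition}\label{conf}
The pair $(\gamma,\phi)$ is {\bf conformable} to $G$ if, for every probability vector $p$ with positive entries, the equations
\begin{equation}\label{link}
G(f_i-f_j)=\frac{p_i}{p_i+p_j},\qquad i\ne j,
\end{equation}
have a solution, and every solution minimizes $R(\cdot\,;p)$.
\end{definition}

For $G=F$, \eqref{link} is the multinomial logistic model $p_i\propto e^{f_i}$. For a continuously differentiable binary loss $\phi$, Lemma \ref{binary} shows that Definition \ref{conf} is the condition $\phi'(-v)=q(v)\phi'(v)$ used by Buzas (2023).

Since $\phi$ may have no derivative, we work with the non-atomic measure $\nu=-d\phi$. Its support is denoted by $\Sigma$, and its reflection through the origin by $\check\nu$. When $\nu$ has a density, the density is denoted by $h=-\phi'$.

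\section{A characterization of the conformable losses for $K$ classes}

The first lemma covers two classes. It is essentially the representation of Schervish (1989), and the short proof is included because $G$ may have flat parts.

\begin{lemma}\label{binary}
The following are equivalent.
\begin{enumerate}[(a)]
\item The binary loss $\phi$ is conformable to $G$.
\item $\check\nu=q\nu$.
\item For a constant $k$ and an even, non-atomic, locally finite measure $m\ge0$,
\begin{equation}\label{LG}
\phi(v)=k-\int_0^v q(w)^{-1/2}\,m(dw).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Assume (a) and let $v<v'$. Optimality of $v$ at probability $G(v)$, and of $v'$ at $G(v')$, gives
\[
q(v)\,\nu[v,v']\le\check\nu[v,v']\le q(v')\,\nu[v,v'].
\]
Summing over finer and finer partitions of an interval gives (b). Since $q(v)q(-v)=1$, (b) says that $m=q^{1/2}\nu$ is even, which is (c). Under (c),
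\[
d\{p_1\phi(v)+(1-p_1)\phi(-v)\}=\frac{G(v)-p_1}{\sqrt{G(v)(1-G(v))}}\,m(dv),
\]
so the risk is smallest wherever $G(v)=p_1$.
\end{proof}

Let $\mathcal L_G$ be the class of non-constant functions \eqref{LG}. The class in Buzas (2023) is the case $m(dw)=g(w)dw$ with $g$ continuous. If $G$ is allowed to reach $0$ and $1$, the lemma and its proof apply on the interval where $0<G<1$.

Two pairs are called {\it equivalent} if $\tilde\phi=a\phi+b$ and $\tilde\gamma(as+(K-1)b)=a'\gamma(s)+b'$ with $a,a'>0$. Their losses then differ by an increasing affine map.

\begin{definition}\label{families}
For $K\ge3$, the class $\mathcal L_F^K$ consists of the pairs equivalent to one of the following.
\begin{enumerate}[(i)]
\item {\it Pairwise losses}: $\gamma(s)=s$ and $\phi\in\mathcal L_F$.
\item {\it Power losses}: for a real $\mu\ne0$,
\[
\phi(v)=e^{-\mu v}/\mu,\qquad \gamma'(s)=(1+\mu s)^{1/\mu-2};
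\]
or, for $\mu=0$, $\phi(v)=-v$ and $\gamma'(s)=e^{s/K}$.
\item {\it Product losses, only when $K=3$}: for a real $\lambda\notin\{0,1\}$,
\[
\phi(v)=\lambda^{-1}\log(1+e^{-\lambda v}),\qquad
\gamma'(s)=(e^{\lambda s}-1)^{(1-\lambda)/(2\lambda)}.
\]
\item {\it Angle losses, only when $K=3$}: for $\kappa>0$,
\[
\phi(v)=\operatorname{arccot}\frac{1+2e^{\kappa v}}{\sqrt3},\qquad
\gamma'(s)=(1+\sqrt3\cot s)^{-1/\kappa},\quad 0<s<\frac{2\pi}3.
\]
\end{enumerate}
\end{definition}

\begin{theorem}\label{main}
If $K=2$, then $(\gamma,\phi)$ is conformable to $G$ if and only if $\gamma\circ\phi\in\mathcal L_G$. If $K\ge3$, then $(\gamma,\phi)$ is conformable to $G$ if and only if, for some $\tau>0$,
\[
G(v)=F(\tau v)\qquad\text{and}\qquad(\gamma,\phi(\cdot/\tau))\in\mathcal L_F^K.
\]
\end{theorem}

\begin{proof}
For $K=2$, apply Lemma \ref{binary} to $\gamma\circ\phi$. Now let $K\ge3$.

Solvability of \eqref{link} forces $G$ to be logistic, a familiar fact in choice theory (Luce, 1959). To check it here, let $\psi(a)=\max\{v:\log q(v)=a\}$. This function is increasing and right continuous, and the set in its definition is a single point for all but countably many $a$. Taking $p\propto(e^{a+b},e^b,1,\dots,1)$ gives $\psi(a+b)=\psi(a)+\psi(b)$ whenever $a$, $b$ and $a+b$ avoid the countable set. By right continuity this holds for all $a,b$. Thus $\psi$ is linear and $G(v)=F(\tau v)$. After rescaling $f$ we may take $G=F$.

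Suppose $(\gamma,\phi)\in\mathcal L_F^K$. In case (i),
\[
R(f;p)=\sum_{i<j}\{p_i\phi(f_i-f_j)+p_j\phi(f_j-f_i)\},
\]
and a solution of \eqref{link} minimizes every term by Lemma \ref{binary}.

For the other cases, put $t_i=e^{\lambda f_i}$ in (iii) and $t_i=e^{\kappa f_i}$ in (iv), and let $T_1=t_1+t_2+t_3$ and $T_2=t_1t_2+t_1t_3+t_2t_3$. Direct calculation, with the addition formula for the cotangent in (iv), gives
\begin{align*}
\text{(ii)}\quad&1+\mu S_i=e^{-\mu f_i}\textstyle\sum_je^{\mu f_j},
\quad\text{or }S_i=-Kf_i+\sum_jf_j\text{ if }\mu=0,\\
\text{(iii)}\quad&e^{\lambda S_i}-1=T_2/t_i^2,\\
\text{(iv)}\quad&1+\sqrt3\cot S_i=2t_iT_1/T_2.
\end{align*}
The corresponding densities $h(v)$ are proportional to
\begin{equation}\label{densities}
e^{-\mu v},\qquad\frac{e^{-\lambda v/2}}{\cosh(\lambda v/2)},\qquad\frac1{1+2\cosh\kappa v}.
\end{equation}
Set $\mu=\lambda/2$ in (iii) and $\mu=0$ in (iv). In each case $e^{\mu v}h(v)$ is even, and $e^{(1-2\mu)f_i}\gamma'(S_i)$ does not depend on $i$. Therefore $w_{ij}=e^{f_i}\gamma'(S_i)h(f_i-f_j)$ is symmetric in $i,j$. Along any ray $f_i=\log p_i+\theta d_i$, $\theta\ge0$,
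\[
\frac{d}{d\theta}R(f;p)=\sum_{i<j}w_{ij}\,(e^{-\theta d_j}-e^{-\theta d_i})(d_i-d_j)\ge0.
\]
Hence $f_i=\log p_i$ is a global minimizer, as is any shift of it by a constant, and the pair is conformable.

The converse uses the lemmas of Section \ref{necessity}. By Lemma \ref{dichotomy}, a conformable pair with affine $\gamma$ is of type (i). If $\gamma$ is not affine, Lemma \ref{four} (for $K\ge4$) and Lemma \ref{three} (for $K=3$) show that $\nu$ has one of the densities \eqref{densities}, up to a constant factor. The last two occur only when $K=3$, and $\lambda\ne1$. After passing to an equivalent pair, $\phi$ is thus one of the functions in (ii)--(iv). The listed pair with this $\phi$ is conformable, so the last assertion of Lemma \ref{dichotomy} identifies $\gamma$.
\end{proof}

The sufficiency of (i) is known; see Dawid et al.\ (2012) and Tan and Zhang (2022). Family (ii) contains the pseudospherical scores ($\mu>1$; see Gneiting and Raftery, 2007), likelihood loss ($\mu=1$), pairwise exponential loss ($\mu=1/2$), and the simultaneous losses of Tan and Zhang (2022). Families (iii) and (iv) are not these losses written differently. Indeed, for distinct $y,j,k$ the ratio $\partial_j\ell_y/\partial_k\ell_y=h(f_y-f_j)/h(f_y-f_k)$ recovers $h$ from the loss up to a constant factor.

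\begin{example}
Taking $\lambda=-1$ in (iii) gives
\[
\ell_y(f)=-\log\Big\{1-\prod_{j\ne y}F(f_j-f_y)\Big\}.
\]
The quantity in braces is the probability that class $y$ wins at least one of $K-1$ independent logistic comparisons. This loss is conformable to $F$ for $K=2$ and $K=3$, and to no $G$ for $K\ge4$. For $K=3$ its minimum risk is $\sum_i\{(1-p_i)\log(1-p_i)-p_i\log p_i\}$, a function whose concavity was shown in another context by Vontobel (2013). For $0<\lambda<1$, both $\gamma$ and $\phi$ in (iii) are convex, so the exceptional losses include convex ones.
\end{example}

\begin{example}
Draw three segments of lengths $e^{\kappa f_1},e^{\kappa f_2},e^{\kappa f_3}$ from a common point, at mutual angles $2\pi/3$. Their ends are the vertices of a triangle. In family (iv), $S_y$ is the interior angle at vertex $y$.
\end{example}

\begin{example}
Savage loss is conformable to $F$ when $K=2$. For $K\ge3$ and $\phi(v)=e^{-v}$, Theorem \ref{main} requires $\gamma'(s)\propto(1+s)^{\tau-2}$. Multiclass Savage loss has $\gamma'(s)=2s/(1+s)^3$, so it is conformable to no $G$.
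\end{example}

\begin{example}
Continuity of $\phi$ cannot be dropped. Let $K=3$, and let $\phi(v)$ equal $1$, $1/4$ and $0$ for $v<0$, $v=0$ and $v>0$. Choose a smooth $\gamma$ with $\gamma'>0$ that takes the values $0,2,3,4,9/2,5$ at $0,1/4,1/2,1,5/4,2$. The loss is $0$, $4$ or $5$ according to the rank of $f_y$, averaged over ties. It is conformable to $F$ by the rearrangement inequality. It is neither continuous nor pairwise, since $0,4,5$ are not equally spaced.
\end{example}

\section{Necessity of the four families}\label{necessity}

In this section $K\ge3$ and $(\gamma,\phi)$ is conformable to $F$. Put $B=\log\gamma'$ and $n=K-2$.

\subsection{A balance condition}

The first step is to equate mixed partial derivatives of the minimum risk. For smooth losses this device is the second-order condition of Fissler and Ziegel (2016). Here it is applied to measures.

\begin{lemma}\label{balance}
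There is a continuous function $\rho$ on $\Sigma$ such that $\check\nu=e^{v+\rho(v)}\nu$ and
\begin{equation}\label{rho}
B(S_i)-B(S_j)=\rho(f_i-f_j)\qquad\text{whenever } i\ne j,\ f_i-f_j\in\Sigma.
\end{equation}
\end{lemma}

\begin{proof}
Let $H(f)=\sum_ie^{f_i}\ell_i(f)$. Conformability gives, for all $f,f'$,
\[
\sum_i(e^{f_i'}-e^{f_i})\ell_i(f')\le H(f')-H(f)\le\sum_i(e^{f_i'}-e^{f_i})\ell_i(f).
\]
As the $\ell_i$ are continuous, $H$ is continuously differentiable, with
\begin{equation}\label{gradient}
\partial_iH=e^{f_i}\ell_i.
\end{equation}
Fix $f_3,\dots,f_K$. Then $e^{f_1}\partial_2\ell_1=e^{f_2}\partial_1\ell_2$ as distributions in $(f_1,f_2)$. Use the coordinates $v=f_1-f_2$ and $t=f_2$. By the chain rule for continuous monotone functions and Fubini's theorem, the identity reads
\[
e^{t+v}\gamma'(S_1)\,\nu(dv)\,dt=e^t\gamma'(S_2)\,\check\nu(dv)\,dt.
\]
Integrate against a test function of $v$ and use continuity in $t$. It follows that, for every $f_2,\dots,f_K$, the continuous function $v\mapsto\exp\{v+B(S_1)-B(S_2)\}$ is a density of $\check\nu$ with respect to $\nu$. Any two continuous densities agree on $\Sigma$. This proves the claim for $(i,j)=(1,2)$, and the other cases follow by permuting labels.
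\end{proof}

From here on, conformability is used only through \eqref{gradient}. When $f_1-f_2=v$ and $f_1-f_k=u$ for all $k\ge3$, the sums $S_1$ and $S_2$ equal
\[
\sigma_1(u,v)=\phi(v)+n\phi(u),\qquad\sigma_2(u,v)=\phi(-v)+n\phi(u-v).
\]
The next lemma allows $\phi$ to have flat parts.

\begin{lemma}\label{continuation}
Let $b$ be continuous on $I$. Suppose that, for each $v\in\Sigma$, the difference $b(\sigma_1(u,v))-b(\sigma_2(u,v))$ does not depend on $u$. If $b$ is constant on an interval of positive length, then it is constant on $I$.
\end{lemma}

\begin{proof}
Call $z$ {\it regular} if $\phi$ takes the value $\phi(z)$ only at $z$. A regular point is a limit of points of $\Sigma$ from both sides, and $\phi$ maps its neighborhoods onto neighborhoods of $\phi(z)$. There are only countably many maximal intervals of positive length on which $\phi$ is constant. Hence all but countably many points of $\Sigma$ are regular, and all but countably many values of $\phi$ are taken at regular points.

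Let $I_0$ be a maximal interval of positive length on which $b$ is constant, and suppose its right endpoint $s$ is interior to $I$. The pairs $(a,a')$ of interior points of $J$ with $a+na'=s$ form an open segment. All but countably many of them equal $(\phi(v),\phi(u))$ with $u,v$ regular, and $u-v$ is strictly monotone along these pairs. We can therefore choose regular $u,v$ with $\sigma_1(u,v)=s$ such that $u-v$ is either regular or outside $\Sigma$.

We claim that $b(\sigma_2(u',v))$ is constant for $u'$ near $u$. If $u-v\notin\Sigma$, then $\sigma_2(u',v)$ is itself constant there. If $u-v$ is regular, take $\delta>0$ small, and then take $v'\in\Sigma$ with $v'>v$ so close to $v$ that
\[
\sigma_1(u',v')\in I_0\quad(u\le u'\le u+\delta),\qquad
\sigma_2(u+\delta,v')<\sigma_2(u,v)<\sigma_2(u,v').
\]
The hypothesis at $v'$ shows that $b$ is constant on $[\sigma_2(u+\delta,v'),\sigma_2(u,v')]$, which proves the claim.

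The hypothesis at $v$ now shows that $b(\sigma_1(u',v))$ is constant for $u'$ near $u$. Since $u$ is regular, $b$ is constant near $s$, contradicting maximality. A left endpoint is excluded in the same way, with $\delta<0$ and $v'<v$.
\end{proof}

\begin{lemma}\label{dichotomy}
If $\gamma$ is affine, then $\phi\in\mathcal L_F$. Otherwise $\phi$ is strictly decreasing, and there are $\mu\ne1/2$ and a continuous, strictly decreasing function $A$ on $I$ such that
\begin{equation}\label{Aeq}
\check\nu=e^{2\mu v}\nu,\qquad A(S_i)-A(S_j)=f_i-f_j\quad\text{for all }f,i,j.
\end{equation}
Among conformable pairs, a strictly decreasing $\phi$ determines $\gamma$ up to an increasing affine map.
\end{lemma}

\begin{proof}
If $\gamma$ is affine, then $\rho=0$, and Lemma \ref{binary} gives $\phi\in\mathcal L_F$.

Suppose $\Sigma\ne\R$. As $\Sigma$ is closed and uncountable, it is not a subgroup of $\R$, so there are $u,v\in\Sigma$ with $u-v\notin\Sigma$. When $u$ varies slightly, $\sigma_2$ stays fixed while $\sigma_1$ covers an interval of positive length. By \eqref{rho} and Lemma \ref{continuation}, $B$ is constant, so $\gamma$ is affine.

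For the rest of the proof let $\Sigma=\R$, that is, let $\phi$ be strictly decreasing. Through each point $(u,v)$ passes a level curve of $\sigma_1$. Along it, as $v$ increases, $u$ decreases and $\sigma_2$ increases, both strictly and continuously. Consequently a continuous function $b$ with $b(\sigma_1)\equiv b(\sigma_2)$ is constant on an interval, and hence everywhere by Lemma \ref{continuation}. Since $\nu$ determines $\rho$, this applies to the difference of the functions $B$ of two conformable pairs with the same $\phi$. The last assertion follows.

Applying \eqref{rho} to the three pairs among the labels $1,2,3$ shows that $\rho$ is additive, so $\rho(v)=cv$. If $c=0$, then $B$ is constant by the preceding paragraph. Otherwise \eqref{Aeq} holds with $A=B/c$ and $2\mu=1+c$. Along a level curve of $\sigma_1$, the value $A(\sigma_2)=A(\sigma_1)-v$ strictly decreases as $\sigma_2$ increases. Every point of $I$ is a value of $\sigma_2$, so $A$ is strictly decreasing near every point, and hence on $I$.
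\end{proof}

\subsection{Four or more classes}

With a fourth class, \eqref{Aeq} says that the quasi-arithmetic mean generated by $\phi$ commutes with translations. The determination of such means goes back to Nagumo (1930).

\begin{lemma}\label{four}
If $K\ge4$ and $\gamma$ is not affine, then $\nu(dv)\propto e^{-\mu v}dv$.
\end{lemma}

\begin{proof}
Given $u,v$, define $z$ by $2\phi(z)=\phi(u)+\phi(v)$. The vectors $(0,t,-u,-v)$ and $(0,t,-z,-z)$, padded with zeros to length $K$, have the same $S_1$. By \eqref{Aeq} they have the same $S_2$, so
\[
\phi(u+t)+\phi(v+t)=2\phi(z+t).
\]
Thus $a\mapsto\phi(\phi^{-1}(a)+t)$ is continuous and preserves midpoints, and so is affine. It follows that $\nu(\cdot+t)=c(t)\nu$, where $c$ is positive, continuous and multiplicative. Write $c(t)=e^{-\mu't}$. Then $e^{\mu'v}\nu(dv)$ is translation invariant, so it is a multiple of Lebesgue measure. Finally $\mu'=\mu$ by \eqref{Aeq}.
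\end{proof}

\subsection{Three classes}

Now let $K=3$ and let $\gamma$ be non-affine. Equation \eqref{Aeq} becomes
\begin{equation}\label{fe}
A\{\phi(u)+\phi(v)\}-A\{\phi(-v)+\phi(u-v)\}=v.
\end{equation}
So far $A$ and $\phi$ are only known to be continuous and strictly decreasing. We gain smoothness by averaging, a standard technique for functional equations (J\'arai, 2005). Some care is needed because the inner functions in \eqref{fe} are unknown.

\begin{lemma}\label{regular}
The function $\phi$ is continuously differentiable, and $h=-\phi'$ is positive and locally Lipschitz. Moreover,
\[
E(u,v)=h(u)+h(v)+\frac{h(u)h(-v)}{h(u-v)}
\]
depends on $(u,v)$ only through $\phi(u)+\phi(v)$.
\end{lemma}

\begin{proof}
{\it Step 1: $\phi$, $\phi^{-1}$ and $A$ are locally Lipschitz.}
In \eqref{fe}, $A(\sigma_1)$ increases with $v$ and $A(\sigma_2)$ decreases. Hence
\begin{equation}\label{lip}
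|A(\phi(v)+b)-A(\phi(v')+b)|\le|v-v'|\qquad(b\in J).
\end{equation}
For $b_0<b_1$ in $J$, the function $\bar A(a)=\int_{b_0}^{b_1}A(a+b)\,db$ has a continuous negative derivative on $J$, and $\bar A\circ\phi$ is Lipschitz by \eqref{lip}. So $\phi$ is locally Lipschitz.

For $s,s'$ near $s_0\in I$ and $b$ near $s_0/2$, \eqref{lip} gives
\[
|A(s)-A(s')|\le|\phi^{-1}(s-b)-\phi^{-1}(s'-b)|.
\]
Because $\phi^{-1}$ is monotone, the integral of the right side over a fixed short interval of $b$ is $O(|s-s'|)$. So $A$ is locally Lipschitz.

Putting $u=v$ in \eqref{fe} gives $v=A(2\phi(v))-A(\phi(-v)+\phi(0))$. Together with $\check\nu=e^{2\mu v}\nu$, this yields $|v-v'|\le C|\phi(v)-\phi(v')|$ on compact sets.

\smallskip
{\it Step 2: $h$ is continuous.}
By Step 1, $\nu$ has a density $h$ with $h$ and $1/h$ locally bounded, and preimages of null sets under $\sigma_1$ and $\sigma_2$ are null. We may therefore differentiate \eqref{fe} almost everywhere. With $\alpha=-A'$,
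\begin{equation}\label{derivs}
\begin{gathered}
\alpha(\sigma_1)h(u)=\alpha(\sigma_2)h(u-v),\\
\alpha(\sigma_1)h(v)+\alpha(\sigma_2)\{h(-v)+h(u-v)\}=1.
\end{gathered}
\end{equation}
Hence $E(u,v)=1/\alpha(\sigma_1)$ almost everywhere.

For $s$ near $s_0$ and $v$ in a suitable short interval $V$, put $u_s(v)=\phi^{-1}(s-\phi(v))$. The maps $v\mapsto u_s(v)$ and $v\mapsto u_s(v)-v$ are decreasing and bi-Lipschitz, uniformly in $s$, and they depend continuously on $s$. Approximating $h$ in $L^1$ by continuous functions shows that their compositions with $h$ depend continuously on $s$ in $L^1(V)$. The average of $E(u_s(v),v)$ over $V$ is therefore continuous in $s$. It equals $1/\alpha(s)$ for almost all $s$, so $\alpha$ has a continuous positive version.

Fix a value of $u-v$ for which the first identity in \eqref{derivs} holds for almost all $u$. That identity then provides a continuous positive version of $h$. It follows that $E(u,v)=1/\alpha(\sigma_1)$ and $h(-v)=e^{2\mu v}h(v)$ hold everywhere.

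\smallskip
{\it Step 3: $h$ is locally Lipschitz.}
Let $\omega(L,\delta)$ be the modulus of continuity of $h$ on $[-L,L]$. Fix $L_0\ge1$, let $L\in[L_0,L_0+1]$, and put $\epsilon(\eta)=\omega(L_0+2,\eta)$. The constants $C,C_0$ below do not depend on $L$, $\delta$ or $\eta$. We show that, for all small $\eta>0$ and all $\delta>0$,
\begin{equation}\label{contract}
\omega(L,\delta)\le C\delta/\eta+C\epsilon(\eta)\,\Omega,\qquad\text{where }\Omega=\omega(L+C_0\eta,\delta).
\end{equation}
This is immediate when $\delta>\eta$, so let $\delta\le\eta$.

Take $z,\tilde z\in[-L,L]$ with $|z-\tilde z|\le\delta$. For $v\in V=[z,z+\eta]$ define $u(v)$ and $\tilde u(v)$ by
\[
\phi(u)+\phi(v)=2\phi(z),\qquad\phi(\tilde u)+\phi(v)=2\phi(\tilde z).
\]
For small $\eta$ these exist, lie within $C\eta$ of $z$, and satisfy $|u-\tilde u|\le C\delta$. Choose $C_0$ so that all arguments of $h$ below lie in $[-L-C_0\eta,L+C_0\eta]$.

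Let $D=E(\tilde z,\tilde z)-E(z,z)$. Since $E(z,z)=2h(z)+e^{2\mu z}h(z)^2/h(0)$,
\begin{equation}\label{hD}
|h(\tilde z)-h(z)|\le C|D|+C\delta.
\end{equation}
By Step 2, for each $v\in V$,
\[
D=E(\tilde u,v)-E(u,v)=c_1(v)\{h(\tilde u)-h(u)\}-c_2(v)\{h(\tilde u-v)-h(u-v)\},
\]
where
\[
c_1=1+\frac{h(-v)}{h(\tilde u-v)},\qquad c_2=\frac{h(u)h(-v)}{h(u-v)h(\tilde u-v)}.
\]
The coefficients are bounded and oscillate by at most $C\epsilon(\eta)$ on $V$. Each difference in braces is at most $C\Omega$ in absolute value. Replacing $c_i(v)$ by $c_i(z)$ and averaging over $V$ gives
\begin{equation}\label{Dbound}
|D|\le C\epsilon(\eta)\Omega+\frac C\eta\sum\Big|\int_V\{h(\tilde\xi(v))-h(\xi(v))\}\,dv\Big|,
\end{equation}
where the sum is over $(\xi,\tilde\xi)=(u,\tilde u)$ and $(u-v,\tilde u-v)$.

In the two cases $|\xi'|$ equals $h(v)/h(u)$ and $1+h(v)/h(u)$. Put $h_0=h(\xi(z))$ and $j=1/|\xi'\circ\xi^{-1}|$, and define $\tilde\jmath$ from $\tilde\xi$ in the same way. The integral in \eqref{Dbound} equals
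\[
\int_{\tilde\xi(V)}\{h(t)-h_0\}\tilde\jmath(t)\,dt-\int_{\xi(V)}\{h(t)-h_0\}j(t)\,dt.
\]
The two ranges differ by a set of measure at most $C\delta$. Their intersection has length at most $C\eta$, and on it $|h-h_0|\le C\epsilon(\eta)$. On the intersection, the preimages of $t$ under $\xi$ and $\tilde\xi$ differ by at most $C\delta$, as do the corresponding values of $u$ and $\tilde u$. Hence $|j-\tilde\jmath|\le C\Omega$ there. The integral is thus at most $C\delta+C\eta\epsilon(\eta)\Omega$ in absolute value. With \eqref{hD} and \eqref{Dbound}, this proves \eqref{contract}.

Choose $\eta_0$ so small that $C\epsilon(\eta_0)\le1/4$ and $2C_0\eta_0\le1$. Iterate \eqref{contract} from $L=L_0$, using $\eta=2^{-k}\eta_0$ at step $k$. The radii stay below $L_0+1$, so the remainder tends to zero, and
\[
\omega(L_0,\delta)\le\sum_{k\ge0}4^{-k}\,C2^k\delta/\eta_0=2C\delta/\eta_0.\qedhere
\]
\end{proof}

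Scale $\phi$ so that $h(0)=1$, and write $h(v)=e^{-\mu v}/r(v)$. Then $r$ is positive and even, with $r(0)=1$. Its reciprocal plays the part of the weight function in the binary theory.

\begin{lemma}\label{three}
One of the following holds:
\begin{enumerate}[(a)]
\item $r\equiv1$;
\item $\mu\ne0$ and $r(v)=\cosh\mu v$;
\item $\mu=0$ and $r(v)=(1+2\cosh\kappa v)/3$ for some $\kappa>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $E(u,v)=h(u)+h(v)+r(u-v)/\{r(u)r(v)\}$. By Lemma \ref{regular}, $\partial_uE/h(u)=\partial_vE/h(v)$ almost everywhere. Multiplying by $r(u)r(v)$ and rearranging gives
\begin{equation}\label{bilinear}
\begin{split}
\{e^{\mu u}r(u)+e^{\mu v}r(v)\}\,r'(u-v)
={}&\{r(v)+e^{\mu u}r(u-v)\}\,r'(u)\\
&-\{r(u)+e^{\mu v}r(u-v)\}\,r'(v).
\end{split}
\end{equation}
With $z=u-v$, this has the form $r'(z)=c_3(z,v)r'(z+v)-c_4(z,v)r'(v)$, where $c_3,c_4$ are smooth functions of $z$, $v$, $r(z)$, $r(v)$ and $r(z+v)$. Average in $v$ against a smooth, compactly supported probability density $\chi$:
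\[
r'(z)=\int\chi(u-z)c_3(z,u-z)r'(u)\,du-\int\chi(v)c_4(z,v)r'(v)\,dv.
\]
If $r$ has $k\ge1$ locally bounded weak derivatives, so does the right side. By induction $r$ is infinitely differentiable, and \eqref{bilinear} holds everywhere.

Let $a=r''(0)$. Differentiating \eqref{bilinear} in $v$ at $v=0$ gives
\begin{equation}\label{ode}
(1+e^{\mu u}r)\,r''=e^{\mu u}(r')^2+\mu r'+2ar,\qquad r(0)=1,\quad r'(0)=0.
\end{equation}
For given $a$ and $\mu$, the solution is unique as long as it stays positive. If $a=0$, it is $r\equiv1$.

If $\mu=0$, substitution shows that the solution is $(1+2\cosh\kappa u)/3$ with $\kappa^2=3a/2$. When $a<0$ the hyperbolic cosine becomes a cosine and the solution reaches zero, which is impossible. This leaves (a) and (c).

If $\mu\ne0$, replace $r(u)$ by $r(u/\mu)$ and $a$ by $a/\mu^2$, so that $\mu=1$. Then \eqref{ode} reads
\[
e^u\{rr''-(r')^2\}=2ar+r'-r''.
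\]
Write $r=1+au^2/2+bu^4/24+du^6/720+O(u^8)$. Then
\[
rr''-(r')^2=a+(b-a^2)u^2/2+(d-ab)u^4/24+O(u^6).
\]
Comparing the coefficients of $u^2$, $u^4$ and $u^5$ gives
\[
2b=3a^2-a,\qquad 2d=3ab-a-6(b-a^2),\qquad 4d=5ab-a-10(b-a^2).
\]
The last two equations give $ab-a-2(b-a^2)=0$, and the first turns this into $a^2(a-1)=0$. For $a=1$ the solution of \eqref{ode} is $\cosh u$, which is (b).
\end{proof}

The three cases are the three densities in \eqref{densities}, with $\lambda=2\mu\ne1$ in case (b). This completes the proof of Theorem \ref{main}.

\section{Estimating equations and other links}

\subsection{Multinomial logistic regression}

Buzas (2023) also shows that conformable binary losses are those giving unbiased estimating equations, and that their scores are weighted likelihood scores. Both statements extend to $K$ classes. Note that under the multinomial logistic model, $F(f_i-f_j)$ is the probability that $y=i$ given $y\in\{i,j\}$.

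\begin{corollary}
Let $K\ge3$, let $\phi$ be continuously differentiable, and put $p_i=e^{f_i}/\sum_je^{f_j}$. The following are equivalent.
\begin{enumerate}[(a)]
\item $(\gamma,\phi)\in\mathcal L_F^K$.
\item There are weights $g_{ij}(f)=g_{ji}(f)\ge0$ such that
\[
\nabla\ell_y(f)=-\sum_{j\ne y}g_{yj}(f)\,\nabla\log F(f_y-f_j).
\]
\item $\sum_yp_y\nabla\ell_y(f)=0$ for all $f$.
\end{enumerate}
\end{corollary}

\begin{proof}
The formula in (b) always holds with $g_{ij}=\gamma'(S_i)h(f_i-f_j)/F(f_j-f_i)$. Under (a), Theorem \ref{main} and Lemma \ref{balance} show that $p_i\gamma'(S_i)h(f_i-f_j)$ is symmetric in $i,j$, and hence so is $g_{ij}$. Statement (b) implies (c) because
\[
p_i\nabla\log F(f_i-f_j)+p_j\nabla\log F(f_j-f_i)=0.
\]
Finally, (c) implies \eqref{gradient}, which is the only consequence of conformability used in Section \ref{necessity}. So (c) implies (a).
\end{proof}

By the chain rule, (c) says that $\partial\ell_y(f(x;\beta))/\partial\beta$ has conditional mean zero in every differentiable regression model $\Pr(y=i\mid x)\propto\exp\{f_i(x;\beta)\}$.

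\subsection{Pairwise losses with an arbitrary link}

Definition \ref{conf} reads the odds of two classes from their own margin. More generally, a {\it link} is any non-constant map $P$ from $\R^K$ to the probability vectors. A loss is conformable to $P$ if each $f$ minimizes $R(\cdot\,;P(f))$. Let $\mathcal M_P$ be the set of continuously differentiable $\phi$ with $\phi'<0$ whose pairwise loss is conformable to $P$. For $K=2$, every symmetric $G$ gives a class indexed by a free weight function. With more classes this happens only for the logistic link.

\begin{theorem}\label{otherlinks}
Let $K\ge3$. If $P_i(f)\propto e^{\tau f_i}$ for some $\tau>0$, then $\phi\in\mathcal M_P$ if and only if $\phi'(v)=-e^{-\tau v/2}g(v)$ with $g$ even, positive and continuous. For every other link, any two members of $\mathcal M_P$ differ by an increasing affine map.
\end{theorem}

\begin{proof}
The first statement follows from Theorem \ref{main} and Lemma \ref{dichotomy} after rescaling. For the second, let $\phi,\tilde\phi\in\mathcal M_P$, and put $w=\tilde h/h$. The first-order conditions for $\phi$ at $p=P(f)$ are
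\[
\sum_{j\ne i}Q_{ij}=0\quad\text{for all }i,\qquad Q_{ij}=p_ih(f_i-f_j)-p_jh(f_j-f_i).
\]
Thus $p$ is the unique stationary distribution of the irreducible Markov chain with rates $h(f_i-f_j)$. In particular $p$ is positive, and $p_i=p_j$ when $f_i=f_j$.

At $f=(v,0,\dots,0)$ the conditions give $p_1/p_2=h(-v)/h(v)$; call this ratio $q(v)$. The same holds for $\tilde h$, so $w$ is even. The first-order conditions for $\tilde\phi$ are therefore $\sum_jw(f_i-f_j)Q_{ij}=0$. At $f=(u,v,0,\dots,0)$, with $n=K-2$, the two sets of conditions give
\begin{gather*}
Q_{12}=-nQ_{13}=nQ_{23},\\
w(u-v)Q_{12}=-nw(u)Q_{13}=nw(v)Q_{23}.
\end{gather*}
If $Q_{12}=Q_{13}=Q_{23}=0$, then $q(u)=q(v)q(u-v)$, which is Kolmogorov's cycle condition for reversibility. Hence $w(u)=w(v)$ whenever $q(u)\ne q(v)q(u-v)$.

Let $Z=\{u:q(u+t)=q(u)q(t)\text{ for all }t\}$. This is a closed subgroup of $\R$. If $u\notin Z$, then, since $q(-v)=1/q(v)$, there is a $v$ with $q(u)\ne q(v)q(u-v)$. The inequality persists near $u$, so $w$ is constant near $u$. If $Z\ne\R$, then $Z$ is discrete, and the continuous function $w$ is constant, as required.

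If $Z=\R$, then $q(v)=e^{\tau v}$ for some $\tau$. The vector $p_i\propto e^{\tau f_i}$ makes every $Q_{ij}$ zero, so it equals $P(f)$. Adding the optimality inequalities at $(v,0,\dots,0)$ and $(0,\dots,0)$, with weights $e^{\tau f_i}$, gives $(e^{\tau v}-1)\{\phi(v)-\phi(0)\}\le0$. Thus $\tau\ge0$, and $\tau\ne0$ because $P$ is not constant. So $P$ is the logistic link of the first statement.
\end{proof}

\section{Conclusion}

This paper determined the conformable Gamma-Phi losses for every number of classes. For $K\ge4$, the pairwise and power constructions give all of them. For $K=3$, the product and angle losses complete the list. Differentiability of $\phi$ was not assumed; for $K\ge3$ it is a consequence of conformability whenever $\gamma$ is not affine. In practice, a weight function chosen for a binary logistic problem, for example to limit the influence of outliers, can always be carried to $K$ classes by summing over pairs. Outside the listed parametric families, no nonlinear transformation of that sum remains conformable.

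Two questions are left open. The proof uses a continuous positive derivative for $\gamma$, and we do not know whether continuity and strict monotonicity of $\gamma$ would suffice. Also, Theorem \ref{otherlinks} covers pairwise losses only. We do not know whether a non-logistic link determines a general Gamma-Phi loss.

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Beijbom, O., Saberian, M., Kriegman, D. and Vasconcelos, N. (2014). Guess-averse loss functions for cost-sensitive multiclass boosting. {\it International Conference on Machine Learning}.
\item Buzas, J. S. (2023). An analysis of loss functions for binary classification and regression. arXiv:2301.07638.
\item Dawid, A. P., Lauritzen, S. and Parry, M. (2012). Proper local scoring rules on discrete sample spaces. {\it Annals of Statistics} 40, 593--608.
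\item Fissler, T. and Ziegel, J. F. (2016). Higher order elicitability and Osband's principle. {\it Annals of Statistics} 44, 1680--1707.
\item Gneiting, T. and Raftery, A. E. (2007). Strictly proper scoring rules, prediction, and estimation. {\it Journal of the American Statistical Association} 102, 359--378.
\item J\'arai, A. (2005). {\it Regularity Properties of Functional Equations in Several Variables}. Springer.
\item Luce, R. D. (1959). {\it Individual Choice Behavior}. Wiley.
\item Masnadi-Shirazi, H. and Vasconcelos, N. (2015). A view of margin losses as regularizers of probability estimates. {\it Journal of Machine Learning Research} 16, 2751--2795.
\item Nagumo, M. (1930). \"Uber eine Klasse der Mittelwerte. {\it Japanese Journal of Mathematics} 7, 71--79.
\item Pruss, A. R. (2026). A simple integral representation of single-event scoring rules. arXiv:2603.00750.
\item Reid, M. D. and Williamson, R. C. (2010). Composite binary losses. {\it Journal of Machine Learning Research} 11, 2387--2422.
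\item Saberian, M. and Vasconcelos, N. (2019). Multiclass boosting: margins, codewords, losses, and algorithms. {\it Journal of Machine Learning Research} 20(137), 1--68.
\item Savage, L. J. (1971). Elicitation of personal probabilities and expectations. {\it Journal of the American Statistical Association} 66, 783--801.
\item Schervish, M. J. (1989). A general method for comparing probability assessors. {\it Annals of Statistics} 17, 1856--1879.
\item Tan, Z. and Zhang, X. (2022). On loss functions and regret bounds for multi-category classification. {\it IEEE Transactions on Information Theory} 68. arXiv:2005.08155.
\item Vontobel, P. O. (2013). The Bethe permanent of a nonnegative matrix. {\it IEEE Transactions on Information Theory} 59, 1866--1901.
\item Wang, Y. and Scott, C. (2023). On classification-calibration of Gamma-Phi losses. {\it Conference on Learning Theory}. arXiv:2302.07321.
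\item Williamson, R. C., Vernet, E. and Reid, M. D. (2016). Composite multiclass losses. {\it Journal of Machine Learning Research} 17, 1--52.
\item Zhang, T. (2004). Statistical analysis of some multi-category large margin classification methods. {\it Journal of Machine Learning Research} 5, 1225--1251.
\end{list}

\end{document}
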